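\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\title{Off-Policy Evaluation via an Unbiased,\\ Strongly Convex-Concave Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution correction (DICE) estimators evaluate a policy by solving a regularized Lagrangian. In the regularization profile of Yang et al.\ (2020), curvature costs bias: regularizing one player displaces either the value function or the correction ratio, and regularizing both displaces both. We show that this tradeoff can be removed. After a pointwise change of variables and one regularizer that vanishes at the solution, the Lagrangian is globally strongly convex and strongly concave in the norm of the data distribution. The modulus is $1/32$ for every discounted MDP and every data distribution. The saddle point encodes the value function and the ratio exactly, so the primal, dual and Lagrangian estimators are all unbiased. The objective needs only single transitions and no knowledge of the behavior policy. Conversely, we characterize all single-transition objectives that are stationary at these two functions. It follows that a change of variables is necessary, and that our ratio of gradient noise to curvature is optimal among such objectives up to a constant. We also derive bias bounds for arbitrary function classes and a last-iterate convergence rate that needs no spectral assumption.
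\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a target policy when the only available experience was generated by other policies. It is needed wherever trying a policy is expensive or unsafe. In the \emph{behavior-agnostic} version of the problem, the policies that produced the data are unknown as well.

The DICE estimators \citep{nachum2019,uehara2020,gendice,gradientdice} treat this problem as a game between a value function $Q$ and a distribution correction ratio $\zeta$. \citet{yang2020} showed that these games are regularized forms of one bilinear Lagrangian. Their reason for regularizing is that a bilinear game has no curvature, so the final iterate of stochastic descent-ascent need not converge. The classical remedy, an augmented Lagrangian, requires two independent successors of the same state \citep{baird1995}.

The main theorem of \citet{yang2020} lists the remaining choices and the estimators that each leaves unbiased. Every configuration on the list gives curvature to only one player, and none leaves both $Q$ and $\zeta$ correct. Later work made the regularizer more flexible but kept it one-sided \citep{huang2022}, or replaced the game by fitted fixed-point iterations \citep{vdl2025,vdl2026}. To our knowledge, no single-transition objective has been shown to have curvature on both sides and no bias.

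We construct one. The two players control nonnegative functions $u$ and $v$, which determine
\[
\zeta=u^{3/2}v^{1/2},\qquad 1+(1-\gamma)Q=\sqrt{v/u}.
\]
In these variables the Lagrangian is convex in $u$ and concave in $v$ for each individual sample. A regularizer that is zero at the solution makes the curvature uniform (Theorem~\ref{thm:curv}). The saddle point is exact, the saddle value is the policy value, and all three estimators of \citet{yang2020} are unbiased together (Theorem~\ref{thm:main}). This holds on general state and action spaces. The ratio may be unbounded, and it may vanish on part of the data.

We then show that the construction cannot be much improved. Near the solution, any single-transition objective that is always stationary at the correct pair $(Q,\zeta)$ is a multiple of the unregularized Lagrangian. No regularizer can therefore give the same result in the original variables, and no smooth change of variables improves our noise-to-curvature ratio by more than a constant (Theorem~\ref{thm:rigid}). Finally, we use the curvature to control the bias caused by function approximation (Theorem~\ref{thm:approx}) and the last iterate of a one-pass descent-ascent method (Theorem~\ref{thm:opt}).

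\section{Background}

We consider a Markov decision process (MDP) with measurable state-action space $X$, reward function $R:X\to[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Rewards in any other known bounded range can be rescaled. A fixed target policy $\pi$ induces an initial state-action distribution $\mu$ and a transition kernel $P$ on $X$. All functions are measurable.

\subsection{Policy Evaluation}

The state-action values $Q^\pi$ and the visitation distribution $d^\pi$ satisfy $Q^\pi=R+\gamma PQ^\pi$ and $d^\pi=(1-\gamma)\mu+\gamma d^\pi P$. The policy value is
\[
\rho=(1-\gamma)\E_\mu[Q^\pi]=\E_{d^\pi}[R].
\]
We will use the shifted quantities $r=1+R$ and $q^*=1+(1-\gamma)Q^\pi$, which take values in $[1,2]$. In terms of them,
\begin{equation}\label{eq:bellman}
Hq^*=r+H\gamma Pq^*,\qquad Hd^\pi=\mu+H\gamma\, d^\pi P,\qquad 1+\rho=\E_\mu[q^*]=\E_{d^\pi}[r].
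\end{equation}
In particular, $\mu\le Hd^\pi$ and $\gamma d^\pi P\le d^\pi$.

\subsection{Off-policy Evaluation via the Regularized Lagrangian}

A sample consists of $x_0\sim\mu$ and, independently, a pair $x\sim d$, its reward, and one successor $x'\sim P(\cdot\mid x)$. The data distribution $d$ is unknown. We write $\|\cdot\|$ for the $L^2(d)$ norm and $|\cdot|$ for the Euclidean norm.

\begin{assumption}[Coverage]\label{as:cov}
The distribution $d^\pi$ has a density $\zeta^*:X\to[0,\infty)$ with respect to $d$.
\end{assumption}

This assumption is in force throughout. We say so explicitly when we also need $\zeta^*\le C$. The Lagrangian of the policy evaluation linear program is
\begin{equation}\label{eq:LD}
L_D(\zeta,Q)=(1-\gamma)\E[Q(x_0)]+\E\big[\zeta(x)\big(R(x)+\gamma Q(x')-Q(x)\big)\big].
\end{equation}
A candidate solution $(\hat Q,\hat\zeta)$ gives the primal, dual and Lagrangian estimators
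\[
\hat\rho_Q=(1-\gamma)\E_\mu[\hat Q],\qquad \hat\rho_\zeta=\E_d[\hat\zeta R],\qquad \hat\rho_{Q,\zeta}=L_D(\hat\zeta,\hat Q).
\]
As in \citet{yang2020}, an estimator is \emph{unbiased} if it equals $\rho$ at the solution of the population problem.

\citet{yang2020} add $\alpha_Q\E_d[f_1(Q)]-\alpha_\zeta\E_d[f_2(\zeta)]$ to \eqref{eq:LD}, with $f_1,f_2$ convex. They also multiply the reward by $\alpha_R\in\{0,1\}$ and optionally impose positivity and normalization on $\zeta$. Their Theorem~2 assumes a bounded ratio and treats eight configurations in which exactly one of $\alpha_Q,\alpha_\zeta$ is positive. It lists the primal estimator as unbiased in one of them and the dual estimator as unbiased in six others.

\section{Curvature without Bias}

We first rewrite the Lagrangian so that both players have curvature. We then determine its solution, and finally compare it with every other exact objective.

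\subsection{A Convex-Concave Representation of the Lagrangian}

For $u,v>0$, set
\begin{equation}\label{eq:chart}
\zeta=u^{3/2}v^{1/2},\qquad q=\sqrt{v/u},\qquad Q=H(q-1).
\end{equation}
Then $\zeta q=uv$. The pair $(Q^\pi,\zeta^*)$ corresponds to
\[
z^*=(u^*,v^*)=\Big(\sqrt{\zeta^*/q^*},\ \sqrt{\zeta^*(q^*)^3}\Big).
\]
Since $1\le q^*\le2$, this function takes values in the convex cone $K=\{(u,v):0\le u\le v\le4u\}$. Define
\[
\kappa=\frac1{32},\qquad \psi(u,v)=\frac\kappa2\Big[(u-v)_+^2-(v-4u)_+^2\Big],\qquad h_r(u,v)=r\,u^{3/2}v^{1/2}+\psi(u,v).
\]
Let $\cF$ be the set of functions $X\to[0,\infty)$ with finite $L^2(d)$ norm. For $u\in\cF$, abbreviate $u(x_0),u(x),u(x')$ to $u_0,u,u'$, and do the same for $v$. Our problem is $\min_{u\in\cF}\max_{v\in\cF}\cL(u,v)$, where $\cL=\E[\ell]$ and
\begin{equation}\label{eq:loss}
\ell=u_0^{-1/2}v_0^{1/2}-1+H\gamma\,u^{3/2}(u')^{-1/2}(vv')^{1/2}-Huv+h_{r(x)}(u,v).
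\end{equation}
We use the conventions $0^{-1/2}=\infty$ and $0\cdot\infty=0$. The last two terms are integrable and the others are bounded below, so $\cL$ is well defined with values in $(-\infty,\infty]$. For positive $u,v$, substituting \eqref{eq:chart} and using $H=1+H\gamma$ gives
\[
\cL(u,v)=L_D(\zeta,Q)+\E_d[\psi(u,v)].
\]
The construction has three ingredients.
\begin{itemize}
\item \textbf{Mixed variables.} Increasing $u$ moves $\zeta$ and $Q$ in opposite directions, and increasing $v$ moves them in the same direction. The bilinear coupling between $\zeta$ and $Q$ then acts as curvature.
\item \textbf{Homogeneity.} The ratio has degree two in $(u,v)$ and $q$ has degree zero. The second derivatives of the reward term $r\zeta$ therefore depend only on $r$ and $q$, whose ranges at the solution are known, and not on the size of the ratio.
\item \textbf{Redundant regularization.} The function $\psi$ and its gradient vanish on $K$. Outside $K$, it supplies the curvature that the reward term loses.
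\end{itemize}

\begin{theorem}[Curvature]\label{thm:curv}
For every sample, $\ell-\frac\kappa2u(x)^2$ is convex in $u$, and $\ell+\frac\kappa2v(x)^2$ is concave in $v$. Hence $\cL$ is $\kappa$-strongly convex in $u$ and $\kappa$-strongly concave in $v$ on all of $\cF\times\cF$, with respect to $\|\cdot\|$.
\end{theorem}

\begin{proof}
The functions $u_0^{-1/2}$ and $u^{3/2}(u')^{-1/2}=\sup_{\tau\ge0}(\frac32\tau u-\frac12\tau^3u')$ are convex with values in $[0,\infty]$. The functions $v_0^{1/2}$ and $(vv')^{1/2}$ are concave, finite and nonnegative. Multiplication by a constant in $[0,\infty]$ preserves both properties; for $\infty$, take an increasing limit. So the two products in \eqref{eq:loss} are convex-concave, as is $-Huv$.

On the open quadrant $h_r$ is $C^1$. Away from the rays $q=1$ and $q=2$,
\[
\partial_u^2h_r=\tfrac34rq+\kappa\mathbf 1_{q<1}-16\kappa\mathbf 1_{q>2},\qquad
-\partial_v^2h_r=\tfrac14rq^{-3}-\kappa\mathbf 1_{q<1}+\kappa\mathbf 1_{q>2}.
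\]
Since $r\ge1$, these two quantities are at least $(\frac1{32},\frac7{32})$ for $q<1$, at least $(\frac34,\frac1{32})$ for $1<q<2$, and at least $(1,\frac1{32})$ for $q>2$. By continuity, $h_r$ is $\kappa$-strongly convex-concave on the closed quadrant. Taking expectations gives the claim about $\cL$.
\end{proof}

\subsection{The Regularization Profile}

To obtain estimates from any square-integrable $z:X\to\RR^2$, project each $z(x)$ onto $K$ and apply \eqref{eq:chart}, with $(q,\zeta)=(1,0)$ at the origin. Call the results $\hat q,\hat Q,\hat\zeta$.

For a positive pair $z$, let $D\ell(z)[w]$ be the derivative of \eqref{eq:loss} in a direction $w:X\to\RR^2$. Because $z^*$ may have zeros, we define $D\ell^*[w]=\lim_{\eta\downarrow0}D\ell(z^*+\eta z^+)[w]$, where $z^+$ is any positive pair. This is the ordinary derivative when $\zeta^*>0$.

\begin{theorem}[Unbiasedness with two-sided curvature]\label{thm:main}
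Under Assumption~\ref{as:cov}, the following hold.
\begin{enumerate}
\item[(a)] For all $u,v\in\cF$,
\begin{equation}\label{eq:saddle}
\cL(u^*,v)+\frac\kappa2\|v-v^*\|^2\ \le\ \rho\ \le\ \cL(u,v^*)-\frac\kappa2\|u-u^*\|^2 .
\end{equation}
Thus $z^*$ is a saddle point of value $\rho$, and every saddle point equals $z^*$ $d$-almost everywhere.
\item[(b)] For any $z$, with $\Delta=\|z-z^*\|$,
\[
\big\|\hat\zeta^{1/2}-(\zeta^*)^{1/2}\big\|\le\tfrac32\Delta,\qquad (1-\gamma)\|\hat Q-Q^\pi\|_{L^2(d^\pi)}\le\tfrac32\Delta,
\]
\[
|\hat\rho_Q-\rho|\le\tfrac32\sqrt H\Delta,\qquad |\hat\rho_\zeta-\rho|\le3\Delta+3\Delta^2,\qquad |\hat\rho_{Q,\zeta}-\rho|\le14H\Delta^2 .
\]
In particular, all three estimators are unbiased.
\item[(c)] The limit $D\ell^*[w]$ exists almost surely and does not depend on $z^+$. If $\zeta^*\le C$, then for every square-integrable $w$,
\[
\E\big[D\ell^*[w]\big]=0,\qquad \E\big[(D\ell^*[w])^2\big]\le\sigma^2\|w\|^2,\qquad\text{where }\sigma^2=44\,CH^2 .
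\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Table~\ref{tab} compares the result with the earlier profile.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|ccc}
\toprule
Objective & Players with curvature & $\hat\rho_Q$ & $\hat\rho_\zeta$ & $\hat\rho_{Q,\zeta}$\\
\midrule
$\alpha_Q=\alpha_\zeta=0$, $\alpha_R=1$ & none & Unbiased & Unbiased & Unbiased\\
$\alpha_Q>0$, $\alpha_\zeta=0$, $\alpha_R=1$ & one & Unbiased & Biased & Unbiased\\
$\alpha_Q>0$, $\alpha_\zeta=0$, $\alpha_R=0$ & one & Biased & Unbiased & Unbiased\\
$\alpha_Q=0$, $\alpha_\zeta>0$ & one & Biased & Unbiased & Unbiased\\
$\alpha_Q>0$, $\alpha_\zeta>0$ & both & \multicolumn{3}{c}{Both solutions biased in general}\\
\midrule
Objective \eqref{eq:loss} & \textbf{both} & \textbf{Unbiased} & \textbf{Unbiased} & \textbf{Unbiased}\\
\bottomrule
\end{tabular}
\caption{The first five rows summarize Theorem~2 and Appendix~B of \citet{yang2020}, without the redundant constraints. The last row is Theorems~\ref{thm:curv} and~\ref{thm:main}.}
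\label{tab}
\end{table}

\paragraph{Remark (Reward-free form).} The analogue of $\alpha_R=0$ is to optimize \eqref{eq:loss} with $r\equiv1$. Theorem~\ref{thm:main}, applied to the zero reward, gives $u^*=v^*=\sqrt{\zeta^*}$. Both players then seek the same function, and no auxiliary value function has to be represented. The bound on $\hat\rho_\zeta$ uses only the error in $\hat\zeta$, so it still holds for the true reward.

\subsection{Characterizing All Exact Objectives}

Three questions remain. Could a better regularizer have worked in the original variables? Could other variables give more curvature for the same noise? Can the singularity of \eqref{eq:loss} at the origin be avoided? The next theorem answers all three negatively.

Fix $\gamma\in(0,1)$ and $C>1$, and let $\Omega=(1,2)\times(0,C)$. A \emph{regular problem} is a finite MDP with one action and a data distribution $d>0$ such that $y^*=(q^*,\zeta^*)$ takes values in $\Omega$. A \emph{single-transition objective} is a function of $y=(q,\zeta):X\to\Omega$ of the form
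\[
M(y)=\E\big[g(y(x_0))+f(y(x),r(x),y(x'))\big].
\]
Here $g$ and each $f(\cdot,r,\cdot)$ are $C^1$. They may depend on $\gamma$ and $C$ but not otherwise on the problem, and no convexity is assumed. We call $M$ \emph{exact} if $\nabla M(y^*)=0$ in every regular problem. For $r\in[1,2]$, let
\[
\Omega_r=\big\{(q,\zeta)\in\Omega:\ (q-(1-\gamma)r)/\gamma\in(1,2)\big\}.
\]
This is an open rectangle, and by \eqref{eq:bellman} it contains $y^*(x)$ whenever $r(x)=r$.

\begin{theorem}[Rigidity and optimality]\label{thm:rigid}
\mbox{}
\begin{enumerate}
\item[(a)] $M$ is exact if and only if there is $\beta\in\RR$ such that $g(y)-\beta q$ is constant on $\Omega$ and, for each $r$,
\[
f(y,r,y')-\beta\zeta\,(r+H\gamma q'-Hq)\quad\text{is constant on }\Omega_r\times\Omega .
\]
In that case $M=\beta L_D+\mathrm{const}$ near $y^*$, so $M$ has no curvature there in either $Q$ or $\zeta$.
\item[(b)] Let $M$ be exact. Write it in coordinates $y=\Phi(u,v)$, where $\Phi$ is any $C^2$ diffeomorphism onto $\Omega$ with $|\partial_u\sqrt\zeta|\le\Lambda$. Suppose that, at the solution of every regular problem, the Hessian in $u$ is at least $\tilde\kappa\,\mathrm{diag}(d)$ with $\tilde\kappa>0$, and the sample derivative in each direction $w$ has variance at most $\tilde\sigma^2\|w\|^2$. Then
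\[
\frac{\tilde\sigma}{\tilde\kappa}\ge\frac{H\sqrt C}{4\Lambda},\qquad\text{and}\qquad |\partial_u(g\circ\Phi)|\ge\frac{\tilde\kappa}{4\Lambda\sqrt\zeta}\ \text{ everywhere.}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. The constant $\Lambda$ fixes the scale of the coordinates, and $\tilde\sigma/\tilde\kappa$ does not depend on the scale of the objective. Our coordinates satisfy the hypothesis with $\Lambda=\frac32$ and have $\sigma/\kappa=32\sqrt{44}\,H\sqrt C$. They attain the lower bound in both the horizon and the coverage constant, up to a universal factor.

\section{Function Approximation and Optimization}

So far both players range over all of $\cF$ and the population problem is solved exactly. We now relax these two idealizations in turn.

\subsection{Choice of Function Classes}

Let $\cU,\cV\subseteq\cF$ be arbitrary nonempty sets. Define the restricted duality gap of $z=(u,v)$ and the approximation error of the classes by
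\[
G_{\cU,\cV}(z)=\sup_{\tilde v\in\cV}\cL(u,\tilde v)-\inf_{\tilde u\in\cU}\cL(\tilde u,v),\qquad
\cE=\inf_{z\in\cU\times\cV}G_{\cF,\cF}(z).
\]

\begin{theorem}[Bias under approximation]\label{thm:approx}
If $\cE<\infty$, then $\inf_\cU\sup_\cV\cL$ and $\sup_\cV\inf_\cU\cL$ are both within $\cE$ of $\rho$, and $\inf_{\cU\times\cV}G_{\cU,\cV}\le\cE$. Moreover, every $z\in\cU\times\cV$ satisfies
\[
\kappa\|z-z^*\|^2\le8\,G_{\cU,\cV}(z)+20\,\cE .
\]
Any single pair $(\bar u,\bar v)\in\cU\times\cV$ bounds $\cE$ in the following two ways.
\begin{enumerate}
\item[(i)] If $|\bar u-u^*|\le\eps u^*$ and $|\bar v-v^*|\le\eps v^*$ for a function $\eps:X\to[0,\frac12]$, then
\[
\cE\le14400\,\E_{d^\pi}[H\eps^2+H^2\eps^4].
\]
\item[(ii)] Suppose $(\bar u,\bar v)$ takes values in $K\setminus\{0\}$ and corresponds to $(Q,\zeta)$. Let $\delta=R+\gamma PQ-Q$, and suppose the signed measure $\mu+H\gamma(\zeta d)P-H\zeta d$ has density $\chi$ with respect to $d$. Then
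\[
\cE\le114\,\E_d[\zeta\delta^2+\chi^2/\zeta].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. Unbiasedness therefore survives in any classes that contain $u^*$ and $v^*$, with no convexity or Bellman completeness. By (i), a small relative error $\eps$ moves the saddle value by only $O(H\eps^2)$, and no coverage constant appears.

Realizability here refers to the new variables. Classes that contain $Q^\pi$ and $\zeta^*$ yield such classes through the inverse of \eqref{eq:chart}, although this map does not preserve linearity.

\subsection{Choice of Optimization}

Take features $\phi:X\to\RR^k$ with $|\phi|\le1$, and let $z_\theta=(\phi^\top\theta^u,\phi^\top\theta^v)$ for $\theta=(\theta^u,\theta^v)$. Assume that some $z_{\theta^+}$ is positive everywhere; a constant feature suffices. Theorem~\ref{thm:rigid} rules out uniformly bounded gradients, so we take implicit descent-ascent steps.

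Consider i.i.d.\ samples indexed by $n=0,\dots,N-1$, and let $\phi_n$ be the feature vector of the pair $x$ in sample $n$. Let $\cO_n$ be the open convex set of $\theta$ for which $z_\theta$ is positive at the three points of that sample. On $\cO_n$, let $F_n=(\nabla_{\theta^u}\ell,-\nabla_{\theta^v}\ell)$. Put
\[
m=\lceil8\log(kN)\rceil,\qquad V_n=mI+\sum_{i<n}\phi_i\phi_i^\top,\qquad W_n(\theta)=V_n(\theta-\theta_n)+\kappa^{-1}F_n(\theta),
\]
where $V_n$ acts on each of the two blocks. Starting from $\theta_0=0$, we let $\theta_{n+1}$ solve $W_n(\theta)=0$. To allow solutions on the boundary, we use the weak form of \citet{minty1962}:
\begin{equation}\label{eq:update}
\theta_{n+1}\in\overline{\cO_n},\qquad\langle W_n(\theta),\theta-\theta_{n+1}\rangle\ge0\quad\text{for all }\theta\in\cO_n .
\end{equation}

\begin{theorem}[Last-iterate convergence]\label{thm:opt}
The update \eqref{eq:update} has a unique solution and reduces to a problem in at most six real variables. If $\zeta^*\le C$ and $z^*=z_{\theta^*}$ for some $\theta^*$, then for $N\ge2$,
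\[
\E\min\{1,\|z_{\theta_N}-z^*\|^2\}\le\frac{1+2m|\theta^*|^2+8(\sigma/\kappa)^2k\log(1+N)}{N}
=\tilde O\!\left(\frac{|\theta^*|^2+CH^2k}{N}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:opt}. By Theorem~\ref{thm:main}(b), one pass over the data estimates both the value function and the ratio at the rate $N^{-1/2}$, up to logarithms. The bound involves no eigenvalue of the feature covariance, no singular value of a temporal-difference matrix, and no lower bound on $\zeta^*$.

\section{Related work}

The closest work is \citet{yang2020}, whose framework contains DualDICE \citep{nachum2019}, GenDICE \citep{gendice}, GradientDICE \citep{gradientdice} and the minimax estimators of \citet{uehara2020}. \citet{jiang2020} study the unregularized game under misspecification. Building on \citet{zhan2022}, \citet{huang2022} show that a strongly convex regularizer on one player identifies that player's function under realizability, at the rate $N^{-1/4}$. The other player's solution depends on the regularizer. With linear features, a nonsingular coupling matrix can substitute for the missing curvature \citep{du2017}. GradientDICE assumes such a matrix or adds a ridge penalty, and its finite-sample guarantee concerns the duality gap of averaged iterates.

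\citet{vdl2026} estimate the ratio under ratio realizability alone, by a fitted iteration that contracts in relative entropy. Combined with weighted fitted $Q$-evaluation, this recovers both functions without completeness \citep{vdl2025}. Identification without completeness is therefore known, and those papers give finite-sample bounds for general convex classes, which we do not. Their estimators are fixed points of projected recursions. Our contribution is a single exact objective with global two-sided curvature, together with the converse in Theorem~\ref{thm:rigid}.

Our change of variables draws on variational principles for non-self-adjoint operators. The formula of \citet{dv1975} for a principal eigenvalue maximizes over the product of the left and right functions, and the Hopf--Cole transformation works with their product and quotient \citep[see][]{leger2021}. Saddle-point principles for non-reversible Markov chains use sums and differences of forward and adjoint solutions \citep{gl2014,huangmao2020}. The latter principles, like the Dirichlet-form view of temporal-difference learning \citep{ollivier2018}, have curvature with respect to the chain's own invariant measure, which cannot be sampled off-policy. The exponents in \eqref{eq:chart} and the regularizer $\psi$ are what give uniform curvature under an arbitrary data distribution.

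The product form of the Lagrangian estimator's error is the known double robustness identity \citep{tang2020,kallus2022}. Theorem~\ref{thm:rigid}(a) parallels the uniqueness of influence functions in nonparametric models. Theorem~\ref{thm:opt} combines Theorems~\ref{thm:curv} and~\ref{thm:main} with established tools: stochastic proximal steps \citep{rockafellar1976,bianchi2016,asi2019} and the log-determinant potential \citep{hazan2007}.

\section{Conclusion}

The tradeoff between curvature and bias in the regularized Lagrangian comes from assigning the value function to one player and the ratio to the other. With a different assignment, the game is strongly convex-concave and exact, and its noise-to-curvature ratio is optimal among exact single-transition objectives. Our results require $\gamma<1$ and a known reward range. The lower bound concerns objectives and is not a statistical minimax bound. We have not optimized the constants or run experiments, and the undiscounted case remains open.

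\clearpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

Let $X_+=\{\zeta^*>0\}$. Since $\mu\le Hd^\pi$ and $\gamma d^\pi P\le d^\pi$, almost surely $x_0\in X_+$, and almost surely $x\in X_+$ implies $x'\in X_+$. On $X_+$,
\begin{equation}\label{eq:sizes}
u^*\le\sqrt{\zeta^*},\qquad v^*\le\sqrt{8\zeta^*},\qquad \zeta^*/v^*\le\sqrt{\zeta^*},\qquad \zeta^*/u^*\le\sqrt{2\zeta^*}.
\end{equation}

\subsection{The saddle point}

We prove a perturbed form of \eqref{eq:saddle}, which is used again in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:sandwich}
Let $\eps:X\to[0,\frac12]$, and put $A=11H\zeta^*\eps^2$ and $B=\sqrt{\zeta^*}\,(5\eps+15H\eps^2)$. For $u,v\in\cF$,
\begin{align*}
|u-u^*|\le\eps u^*\quad&\Longrightarrow\quad\cL(u,v)-\rho\le\E_d\big[A+B|v-v^*|-\tfrac\kappa2(v-v^*)^2\big],\\
|v-v^*|\le\eps v^*\quad&\Longrightarrow\quad\rho-\cL(u,v)\le\E_d\big[A+B|u-u^*|-\tfrac\kappa2(u-u^*)^2\big].
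\end{align*}
\end{lemma}

\begin{proof}
On $X_+$ define $a=u/u^*$, $b=v/v^*$, $s=a^{3/2}b^{1/2}$ and $t=a^{-1/2}b^{1/2}$. In either case one of $u,v$ vanishes outside $X_+$. Hence
\begin{equation}\label{eq:relative}
\cL(u,v)+1=\E_\mu[q^*t]+H\gamma\,\E_{x\sim d^\pi}\big[q^*(x')s(x)t(x')\big]-H\E_{d^\pi}[q^*ab]+\E_d[h_r(u,v)].
\end{equation}
For a constant $c$ and $\varphi_1,\varphi_2\in L^1(d^\pi)$, the three identities in \eqref{eq:bellman} give
\begin{equation}\label{eq:split}
\E_\mu[q^*(c+\varphi_2)]+H\gamma\,\E_{x\sim d^\pi}\big[q^*(x')\big(\varphi_1(x)+\varphi_2(x')\big)\big]
=\E_{d^\pi}\big[cr+(Hq^*-r)\varphi_1+Hq^*\varphi_2\big].
\end{equation}
We will bound $s(x)t(x')$ by a sum of this form. Define
\[
\omega_+(a)=\tfrac12a^3+\tfrac1{2a}-a,\qquad \omega_-(b)=b+\tfrac1{2b}-\tfrac32b^{1/3}.
\]
Both functions and their first derivatives vanish at $1$, and $0\le\omega_\pm''\le10$ on $[\frac12,\frac32]$. So $0\le\omega_\pm\le5\eps^2$ at any argument within $\eps$ of $1$.

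\paragraph{Upper bound.} Here $|a-1|\le\eps$, and $b\in L^1(d^\pi)$ by \eqref{eq:sizes} and Cauchy--Schwarz. We have $s(x)t(x')\le\frac12s(x)^2+\frac12t(x')^2$ and $t\le\frac12+\frac12t^2$. Apply \eqref{eq:split} with $c=\frac12$, $\varphi_1=a^3b/2$ and $\varphi_2=b/(2a)$, and subtract $1+\rho=\E_{d^\pi}[r]$ from \eqref{eq:relative}. This gives $\cL-\rho\le\E_d[\Gamma_+]$, where
\[
\Gamma_+=h_r(u,v)+\zeta^*\big[Hq^*b\,\omega_+(a)-\tfrac r2(1+a^3b)\big]\quad\text{on }X_+,
\]
and $\Gamma_+=h_r(0,v)=-\frac\kappa2v^2$ elsewhere. The latter is the required bound outside $X_+$.

Fix a point of $X_+$. The bracket is affine in $v$, so $\Gamma_+$ is $\kappa$-strongly concave in $v$. At $v=v^*$,
\begin{align*}
\Gamma_+&=-\tfrac12r\zeta^*(a^{3/2}-1)^2+H\zeta^*q^*\omega_+(a)+\psi(u,v^*),\\
\partial_v\Gamma_+&=(\zeta^*/v^*)\big[\tfrac r2(a^{3/2}-a^3)+Hq^*\omega_+(a)\big]+\partial_v\psi(u,v^*).
\end{align*}
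Since $z^*\in K$, we have $\psi(u,v^*)\le\frac\kappa2(\eps u^*)^2$ and $|\partial_v\psi(u,v^*)|\le4\kappa\eps u^*$. Also $|a^{3/2}-a^3|\le\frac{27}8\eps$. With \eqref{eq:sizes}, these give $\Gamma_+\le A$ and $|\partial_v\Gamma_+|\le B$ at $v^*$. Strong concavity proves the first claim.

\paragraph{Lower bound.} Here $|b-1|\le\eps$ and $a\in L^1(d^\pi)$. The weighted AM--GM inequality gives
\[
s(x)t(x')\ge\tfrac32s(x)^{2/3}-\tfrac12t(x')^{-2},\qquad t\ge\tfrac32-\tfrac12t^{-2}.
\]
Under our conventions, both remain true when $s=0$ or $t=\infty$. Apply \eqref{eq:split} with $c=\frac32$, $\varphi_1=\frac32ab^{1/3}$ and $\varphi_2=-a/(2b)$. This gives $\cL-\rho\ge\E_d[\Gamma_-]$, where
\[
\Gamma_-=h_r(u,v)+\zeta^*\big[\tfrac r2(1-3ab^{1/3})-Hq^*a\,\omega_-(b)\big]\quad\text{on }X_+,
\]
and $\Gamma_-=h_r(u,0)=\frac\kappa2u^2$ elsewhere.

At a point of $X_+$, the function $\Gamma_-$ is $\kappa$-strongly convex in $u$. At $u=u^*$,
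\begin{align*}
\Gamma_-&=r\zeta^*\big(b^{1/2}+\tfrac12-\tfrac32b^{1/3}\big)-H\zeta^*q^*\omega_-(b)+\psi(u^*,v),\\
\partial_u\Gamma_-&=(\zeta^*/u^*)\big[\tfrac{3r}2(b^{1/2}-b^{1/3})-Hq^*\omega_-(b)\big]+\partial_u\psi(u^*,v).
\end{align*}
The first parenthesis is nonnegative by AM--GM. We also have $\psi(u^*,v)\ge-\frac\kappa2(\eps v^*)^2$, $|\partial_u\psi(u^*,v)|\le4\kappa\eps v^*$ and $|b^{1/2}-b^{1/3}|\le\eps$. With \eqref{eq:sizes}, these give $\Gamma_-\ge-A$ and $|\partial_u\Gamma_-|\le B$ at $u^*$. Strong convexity proves the second claim.
\end{proof}

Taking $\eps=0$ gives \eqref{eq:saddle}, and in particular $\cL(z^*)=\rho$. Any saddle point $(u,v)$ satisfies $\cL(u,v^*)\le\cL(u^*,v)$, which by \eqref{eq:saddle} forces $\|z-z^*\|=0$. This proves (a).

\subsection{The estimators}

We have $\nabla\sqrt\zeta=(\frac34q^{1/2},\frac14q^{-3/2})$, $\nabla q=\frac1{2u}(-q,q^{-1})$ and $\zeta=u^2q$. On $K\setminus\{0\}$ it follows that
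\begin{equation}\label{eq:grad}
|\nabla\sqrt\zeta|^2\le\tfrac54,\qquad|\nabla\zeta|^2\le5\zeta,\qquad\zeta|\nabla q|^2=\frac{q^4+1}{4q}\le\tfrac{17}8 .
\end{equation}
Projection onto $K$ does not increase the distance to $z^*(x)$, so we may assume $z(x)\in K$. Let $\nu=\hat\zeta^{1/2}-(\zeta^*)^{1/2}$ and $e=\hat q-q^*$. Convexity of $K$ and \eqref{eq:grad} give $\|\nu\|\le\frac32\Delta$.

Since $v=\hat q^2u$ and $v^*=(q^*)^2u^*$, we have $u^*(\hat q^2-(q^*)^2)=\hat q^2(u^*-u)+(v-v^*)$. Using $(\hat q+q^*)^2\ge4\hat qq^*$,
\[
\zeta^*e^2\le\frac{q^*(\hat q^4+1)}{(\hat q+q^*)^2}\,|z-z^*|^2\le\tfrac{17}8|z-z^*|^2 .
\]
Thus $\|e\|_{L^2(d^\pi)}\le\frac32\Delta$.

The primal bound follows from $\hat\rho_Q-\rho=\E_\mu[e]$ and $\mu\le Hd^\pi$. The dual bound follows from $|\hat\zeta-\zeta^*|\le2\sqrt{\zeta^*}|\nu|+\nu^2$. For the Lagrangian estimator, \eqref{eq:bellman} gives
\[
\hat\rho_{Q,\zeta}-\rho=H\,\E\big[(\hat\zeta-\zeta^*)(x)\,(\gamma e(x')-e(x))\big].
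\]
Because $|e|\le1$ and $\gamma d^\pi P\le d^\pi$, this has absolute value at most $H(4\|\nu\|\|e\|_{L^2(d^\pi)}+2\|\nu\|^2)\le14H\Delta^2$. This proves (b).

\subsection{The gradient noise}

Write $\dot q=\nabla q\cdot w$ and $\dot\zeta=\nabla\zeta\cdot w$. Suppose $z$ lies in $K\setminus\{0\}$ at the three sampled points. There $\nabla\psi=0$, so
\begin{equation}\label{eq:deriv}
D\ell(z)[w]=\dot q(x_0)+\dot\zeta(x)\big(r(x)+H\gamma q(x')-Hq(x)\big)+H\gamma\zeta(x)\dot q(x')-H\zeta(x)\dot q(x).
\end{equation}
If $x\in X_+$, then almost surely $D\ell^*[w]$ is \eqref{eq:deriv} at $z^*$, by continuity of the gradient.

Now let $x\notin X_+$ and $z=z^*+\eta z^+$. The transition terms of \eqref{eq:loss} are homogeneous of degree two in $z(x)=\eta z^+(x)$ and of degree zero in $z(x')$. The point $z(x')$ either tends to a positive limit or equals $\eta z^+(x')$. The gradient of these terms is therefore $O(\eta)$, and $D\ell^*[w]=\dot q(x_0)$. So \eqref{eq:deriv} describes $D\ell^*[w]$ in all cases if we set $\dot q=\dot\zeta=0$ outside $X_+$.

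By \eqref{eq:grad}, $\E_{d^\pi}[\dot q^2]\le\frac{17}8\|w\|^2$ and $\|\dot\zeta\|^2\le5C\|w\|^2$. Moreover $|r(x)+H\gamma q^*(x')-Hq^*(x)|\le H$. The second moments of the four terms of \eqref{eq:deriv} are thus at most $\|w\|^2$ times
\[
\tfrac{17}8H,\qquad5CH^2,\qquad\tfrac{17}8CH^2,\qquad\tfrac{17}8CH^2 .
\]
Since $C\ge1$ and $(3\sqrt{17/8}+\sqrt5)^2<44$, Minkowski's inequality gives the stated bound. The second term has mean zero by the first identity in \eqref{eq:bellman}. The means of the other three sum to zero by the second identity. This proves (c).\qed

\section{Proof for Theorem~\ref{thm:rigid}}\label{app:rigid}

\paragraph{Building regular problems.} Take a finite chain with $q^*\in(1,2)$ and an unnormalized initial measure $\mu$ whose visitation measure $d^\pi$ is positive. Any ratios $\zeta^*(x)\in(0,C)$ can be realized by setting $d=d^\pi/\zeta^*$. Multiply $\mu$ and $d$ by a small $\eta>0$, and give the remaining mass of each to a new isolated absorbing state with $r=\frac32$. The ratio at that state tends to $1<C$, so the result is a regular problem for small $\eta$.

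The gradient of $M$ at an original state is linear in $(\mu,d)$. We may therefore apply exactness with unnormalized weights. Note also that an absorbing state has $q^*=r$, so it can be given any label $y^*\in\Omega$. Below, $\nabla_1$ and $\nabla_2$ differentiate $f$ in $y$ and $y'$.

\paragraph{Dependence on the successor.} Suppose $M$ is exact. Fix $r\in[1,2]$, $y=(q,\zeta)\in\Omega_r$ and $y'=(q',\zeta')\in\Omega$. Put $\bar q=(q-(1-\gamma)r)/\gamma\in(1,2)$. We compare two chains, each with an absorbing state $j$ labelled $y'$.
\begin{itemize}
\item In the first, $j$ is the only state and $\mu(j)=1$.
\item In the second, a state $i$ with label $y$ and reward $r$ moves to $j$ with probability $p$, and otherwise to another absorbing state. For small $p>0$, the value of that state can be chosen in $(1,2)$ so that the mean successor value is $\bar q$. The only initial mass is $\mu(i)=1/(\gamma p)$, so $d(i)p=1/(H\gamma\zeta)$.
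\end{itemize}
In both chains $d^\pi(j)=1$, so the self-loop at $j$ contributes equally to the two gradients in $y(j)$. Both gradients vanish. Subtracting them gives $\nabla_2f(y,r,y')=H\gamma\zeta\,\nabla g(y')$. Hence, for some $C^1$ function $b_r$,
\[
f(y,r,y')=H\gamma\zeta\,g(y')+b_r(y)\qquad\text{on }\Omega_r\times\Omega .
\]

\paragraph{Dependence on the current state.} Now give $i$ the weights $d(i)=1$ and $\mu(i)=H\zeta$. Let it move with probabilities $p$ and $1-p$ to absorbing states labelled $y_1$ and $y_2$, where $p\in(0,1)$ and $pq_1+(1-p)q_2=\bar q$. Stationarity in $y(i)$ reads
\begin{equation}\label{eq:stat}
H\zeta\nabla g(y)+H\gamma\big(pg(y_1)+(1-p)g(y_2)\big)(0,1)+\nabla b_r(y)=0 .
\end{equation}
Every $\bar q\in(1,2)$ arises from some $y\in\Omega_r$. So $pg(y_1)+(1-p)g(y_2)$ depends only on $pq_1+(1-p)q_2$. Taking $y_1=y_2$ shows that $g$ depends only on $q$. The general case then shows that $g=\beta q+\mathrm{const}$ for some $\beta$.

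Substituting into \eqref{eq:stat} and using $H\gamma\bar q=Hq-r$, we obtain
\[
\nabla_1f=\beta\,(-H\zeta,\ r+H\gamma q'-Hq),\qquad\nabla_2f=\beta\,(H\gamma\zeta,\ 0).
\]
These are the gradients of $\beta\zeta(r+H\gamma q'-Hq)$, and $\Omega_r\times\Omega$ is connected. This proves necessity in (a). Conversely, an objective of the stated form equals $\beta L_D+\mathrm{const}$ near $y^*$, and $L_D$ is stationary there by \eqref{eq:bellman}.

\paragraph{The lower bounds.} Fix $(q_*,\zeta_*)\in\Omega$, and write $q_u,\zeta_u$ for the $u$-derivatives of $\Phi$ at the corresponding point. By (a), near the solution an isolated absorbing state $j$ with this label contributes
\[
-\beta\,d(j)\,(\zeta-\zeta_*)(q-q_*)+\mathrm{const}
\]
to $M$. The curvature assumption gives $-2\beta\zeta_uq_u\ge\tilde\kappa$. Since $|\zeta_u|\le2\Lambda\sqrt{\zeta_*}$,
\[
|\partial_u(g\circ\Phi)|=|\beta q_u|\ge\frac{\tilde\kappa}{4\Lambda\sqrt{\zeta_*}} .
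\]
Next, take a state $i$ with the same label, reward $q_*$, no predecessors and $d(i)=\eta$. Let it move to an absorbing state of value $q_*$, so that its temporal difference is zero. The sample derivative in $u(i)$ is then $\beta q_u(\mathbf 1_{x_0=i}-H\zeta_*\mathbf 1_{x=i})$. By independence of $x_0$ and $x$,
\[
\tilde\sigma^2\eta\ge(\beta q_u)^2H^2\zeta_*^2\,\eta(1-\eta)\ge\frac{\tilde\kappa^2H^2\zeta_*}{16\Lambda^2}\,\eta(1-\eta).
\]
Divide by $\eta$, let $\eta\downarrow0$, and then let $\zeta_*\uparrow C$.\qed

\section{Proof for Theorem~\ref{thm:approx}}\label{app:approx}

Take $\bar z=(\bar u,\bar v)\in\cU\times\cV$ with $\bar G=G_{\cF,\cF}(\bar z)<\infty$. Then
\[
\inf_\cF\cL(\cdot,\bar v)\le\sup_\cV\inf_\cU\cL\le\inf_\cU\sup_\cV\cL\le\sup_\cF\cL(\bar u,\cdot).
\]
The outer terms differ by $\bar G$, and by \eqref{eq:saddle} they enclose $\rho$. The inner terms differ by $\inf G_{\cU,\cV}$. Taking the infimum over $\bar z$ proves the first assertions.

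Let $J(z)=\cL(u,\bar v)-\cL(\bar u,v)$. This function is $\kappa$-strongly convex on $\cF\times\cF$, with $J(\bar z)=0$ and $J\ge-\bar G$. Evaluating it at the midpoint of $z$ and $\bar z$ gives
\[
-\bar G\le\tfrac12J(z)-\tfrac\kappa8\|z-\bar z\|^2 .
\]
Also $J(z)\le G_{\cU,\cV}(z)$, and $\kappa\|\bar z-z^*\|^2\le2\bar G$ by \eqref{eq:saddle}. Therefore
\[
\kappa\|z-z^*\|^2\le2\kappa\|z-\bar z\|^2+2\kappa\|\bar z-z^*\|^2\le8G_{\cU,\cV}(z)+20\bar G,
\]
and we again take the infimum over $\bar z$.

\paragraph{Bound (i).} Maximizing the integrands in Lemma~\ref{lem:sandwich} pointwise gives $G_{\cF,\cF}(\bar z)\le2\E_d[A+16B^2]$. Moreover $A+16B^2\le\zeta^*(811H\eps^2+7200H^2\eps^4)$.

\paragraph{Bound (ii).} We may assume the right-hand side is finite. For square-integrable $w$, each term of \eqref{eq:deriv} at $\bar z$ is integrable. This follows from \eqref{eq:grad}, Cauchy--Schwarz and the identity $\mu+H\gamma(\zeta d)P=(\chi+H\zeta)d$. Taking expectations,
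\[
\E\big[D\ell(\bar z)[w]\big]=\E_d[\Xi\cdot w],\qquad\text{where }\Xi=(\Xi_u,\Xi_v)=\delta\,\nabla\zeta+\chi\,\nabla q .
\]
The value $\cL(\bar z)$ is finite because $q\le2$. Integrating the tangent inequalities given by Theorem~\ref{thm:curv} and completing the square, we get for all $u,v\in\cF$
\[
\cL(u,\bar v)\ge\cL(\bar z)-\frac{\|\Xi_u\|^2}{2\kappa},\qquad\cL(\bar u,v)\le\cL(\bar z)+\frac{\|\Xi_v\|^2}{2\kappa}.
\]
Hence $G_{\cF,\cF}(\bar z)\le16\|\Xi\|^2$. By \eqref{eq:grad} and Cauchy--Schwarz, $|\Xi|^2\le\frac{57}8(\zeta\delta^2+\chi^2/\zeta)$.\qed

\section{Proof for Theorem~\ref{thm:opt}}\label{app:opt}

Write $|\theta|_V^2=\langle\theta,V\theta\rangle$ and $\Sigma=\E_d[\phi\phi^\top]$. We use two published results.
\begin{itemize}
\item If $W$ is a continuous vector field on a nonempty compact convex set $\mathcal K$ in Euclidean space, then some $\vartheta\in\mathcal K$ satisfies $\langle W(\vartheta),\theta-\vartheta\rangle\ge0$ for all $\theta\in\mathcal K$ \citep{hs1966}.
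\item If $Y_i$ are independent positive semidefinite $k\times k$ matrices with $Y_i\preceq I/m$ and $\sum_i\E Y_i=I$, then $\sum_iY_i\succeq I/2$ with probability at least $1-ke^{-m/8}$ \citep[Theorem~1.1]{tropp2012}.
\end{itemize}

\paragraph{The update is well defined.} The loss is $C^1$ on $\cO_n$, which is a product of a set of $\theta^u$ and a set of $\theta^v$. Adding the four tangent inequalities given by Theorem~\ref{thm:curv} yields
\begin{equation}\label{eq:mono}
\langle W_n(\theta)-W_n(\vartheta),\theta-\vartheta\rangle\ge|\theta-\vartheta|^2_{V_{n+1}}\qquad(\theta,\vartheta\in\cO_n).
\end{equation}
Let $E:\RR^{2k}\to\RR^6$ evaluate $z_\theta$ at the three sampled points, and let $\mathcal S=\theta_n+V_n^{-1}\mathrm{range}(E^\top)$. This affine space has dimension at most six. Each $\theta$ splits as $\theta_\parallel+\theta_\perp$, with $\theta_\parallel\in\mathcal S$ and $\theta_\perp\in\ker E$. We have $\theta\in\cO_n$ if and only if $\theta_\parallel\in\cO_n$, so $\mathcal S\cap\cO_n$ is nonempty.

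Exhaust $\mathcal S\cap\cO_n$ by increasing compact convex sets $\mathcal K_j$, and let $\vartheta_j$ be the point given by the first cited result. By \eqref{eq:mono}, $\langle W_n(\theta),\theta-\vartheta_j\rangle\ge|\theta-\vartheta_j|^2_{V_{n+1}}$ for $\theta\in\mathcal K_j$. So the sequence is bounded, and a limit point $\vartheta$ satisfies the inequality in \eqref{eq:update} for all $\theta\in\mathcal S\cap\cO_n$. Since $F_n$ depends only on $E\theta$ and takes values in $\mathrm{range}(E^\top)$, every $\theta\in\cO_n$ satisfies
\[
\langle W_n(\theta),\theta-\vartheta\rangle=\langle W_n(\theta_\parallel),\theta_\parallel-\vartheta\rangle+|\theta_\perp|^2_{V_n}\ge0 .
\]
This proves existence and the reduction to six variables.

Now let $\vartheta$ be any solution of \eqref{eq:update}, and let $\theta\in\cO_n$. Apply \eqref{eq:update} at $\vartheta+\eta(\theta-\vartheta)$, use \eqref{eq:mono}, and let $\eta\downarrow0$. This gives
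\begin{equation}\label{eq:strong}
\langle W_n(\theta),\theta-\vartheta\rangle\ge|\theta-\vartheta|^2_{V_{n+1}} .
\end{equation}
For two solutions $\vartheta_1,\vartheta_2$ with midpoint $\bar\vartheta$, averaging gives $\langle W_n(\theta),\theta-\bar\vartheta\rangle\ge\frac14|\vartheta_1-\vartheta_2|^2_{V_{n+1}}$. At $\theta=\bar\vartheta+\eta(\theta^+-\bar\vartheta)$, monotonicity bounds the left side by $\eta\langle W_n(\theta^+),\theta^+-\bar\vartheta\rangle$, which tends to zero. The solution is therefore unique.

\paragraph{One step.} Let $e_n=\theta_n-\theta^*$. The points $\theta^*+\eta\theta^+$ lie in $\cO_n$ for $\eta>0$. By Theorem~\ref{thm:main}(c), $F_n(\theta^*+\eta\theta^+)$ converges almost surely, as $\eta\downarrow0$, to a vector $\xi_n$ that is independent of the earlier samples and satisfies
\[
\E\xi_n=0,\qquad\E[\xi_n\xi_n^\top]\preceq\sigma^2\,\mathrm{diag}(\Sigma,\Sigma).
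\]
Passing to this limit in \eqref{eq:strong} gives $|e_{n+1}|^2_{V_{n+1}}\le\langle V_ne_n-\xi_n/\kappa,\,e_{n+1}\rangle$. By Cauchy--Schwarz and $V_{n+1}\succeq V_n$,
\[
|e_{n+1}|^2_{V_{n+1}}\le|V_ne_n-\xi_n/\kappa|^2_{V_n^{-1}} .
\]
Condition on the earlier samples. The cross term vanishes, and $\mathrm{tr}(V_n^{-1}\Sigma)$ is the conditional mean of $\phi_n^\top V_n^{-1}\phi_n$. Thus
\[
\E|e_{n+1}|^2_{V_{n+1}}\le\E|e_n|^2_{V_n}+2(\sigma/\kappa)^2\,\E[\phi_n^\top V_n^{-1}\phi_n].
\]

\paragraph{Summation.} We have $\phi_n^\top V_n^{-1}\phi_n\le1$ and $\det V_{n+1}=(1+\phi_n^\top V_n^{-1}\phi_n)\det V_n$. Since $\tau\le2\log(1+\tau)$ on $[0,1]$,
\[
\sum_{n<N}\phi_n^\top V_n^{-1}\phi_n\le2\log\frac{\det V_N}{\det V_0}\le2k\log(1+N).
\]
Hence $\E|e_N|^2_{V_N}\le m|\theta^*|^2+4(\sigma/\kappa)^2k\log(1+N)$.

Finally, let $Z=(mI+N\Sigma)^{-1/2}$. Apply the second cited result to the matrices $Z\phi_n\phi_n^\top Z$ together with $m$ deterministic copies of $Z^2$. Except on an event of probability at most $ke^{-m/8}\le1/N$, we get $V_N\succeq\frac N2\Sigma$, and therefore
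\[
\|z_{\theta_N}-z^*\|^2=|e_N|^2_\Sigma\le\frac2N|e_N|^2_{V_N}.
\]
The exceptional event adds at most $1/N$ to the truncated expectation.\qed

\end{document}
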